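# Oracle Rates and Strong Consistency for Copula Based Bayesian Infinite Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein-Gaussian model of Burda and Prokhorov joins univariate Dirichlet process mixtures of normals by a random Bernstein density, with the aim of softening the curse of dimensionality. Their main theorem gives Hellinger consistency when the prior on the Bernstein order has super-exponential tails, and it gives no rate. We show that the Kullback-Leibler property alone suffices, for every prior on the order. We then prove an oracle bound: up to logarithms, the joint posterior contracts at the sum of an approximation rate for the copula and one-dimensional approximation rates for the marginals. This bound uses a polynomially tailed order prior, a log-normal base measure for the scales, and a concentration parameter bounded away from zero. The true density needs a stretched exponential moment and an integrable power above one, but no smoothness. For Gaussian, Student and Clayton copulas with $\tau$-smooth marginals, the resulting rate is $n^{-\tau/(2\tau+1)}$ in every fixed dimension. With the original inverse gamma base measure and smooth log-marginals we obtain $n^{-\tau/(2\tau+3)}$.

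JEL: C11, C14

Keywords: Nonparametric copula; posterior contraction; oracle inequality; mixture modeling

## 1. Asymptotics of the Bayesian Copula Kernel Mixture

A multivariate normal mixture uses the same components to fit the marginal shapes and the dependence between them. Fine detail in the marginals must then be reproduced throughout $\mathbb R^d$, even when the dependence is simple. Burda and Prokhorov (2013), henceforth BP, proposed to give each coordinate its own infinite mixture and to link the coordinates by the random Bernstein polynomial of Petrone (1999). Their simulations favor this factorization, but their theory does not quantify the gain. Their main result, BP Theorem 3, is Hellinger consistency. It requires the number of Bernstein weights to exceed some $K_n=o(n)$ with exponentially small prior probability. Its entropy bound counts these weights and leaves out the random marginals.

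In this paper we strengthen that theorem in two ways. First, we remove the tail condition while accounting for the marginals (Theorem 5). BP's model can be read with the mixing inside or outside the copula. We treat both readings, the second for a bounded concentration parameter.

Second, we obtain rates. These assume a polynomially tailed order prior and a true density $f_0$ for which $\int f_0^{1+a}$ and $\int e^{|x|^a}f_0$ are finite for some $a>0$. Our main result, Theorem 8, takes the mixing inside the copula, with log-normal scales and a concentration parameter bounded away from zero. Up to logarithms, the rate is

$$\rho_n(c_0)+\sum_{s=1}^d\rho_n(f_{0s}),$$

where $c_0$ is the true copula density, $f_{0s}$ are the true marginals, and $\rho_n$ is the best balance of error and dimension for piecewise Bernstein approximation on freely chosen grids. The copula and the marginals enter separately, and $c_0$ may be unbounded or discontinuous. The bound yields adaptive, nearly minimax rates (Corollary 9). Theorem 10 gives rates under BP's inverse gamma base measure for densities with smooth logarithms.

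In a related literature, Petrone and Wasserman (2002) and Walker (2004) prove consistency of Bernstein posteriors under tail conditions on the order. Bariletto and Walker (2026) remove comparable conditions for univariate Gaussian location mixtures. Liu (2026) proves consistency of a two-stage pseudo-posterior for finite parametric copula mixtures. The rates of Ghosal (2001) and Kruijer and van der Vaart (2008) for the ordinary Bernstein prior are slower than minimax, while Rousseau (2010) obtains adaptive rates for other univariate beta mixtures.

The closest multivariate rate results are those of Shen, Tokdar, and Ghosal (2013), who obtain $n^{-\tau/(2\tau+d)}$ for location mixtures at a $\tau$-smooth density, and Canale and De Blasi (2017), who obtain $n^{-\tau/(2\tau+d+2)}$ for inverse Wishart location-scale mixtures. When the roughness comes from the marginals, our bounds replace $d$ by one in both exponents. Among frequentist results, Nagler and Czado (2016) reach a bivariate rate under a simplified vine assumption. Baraud and Birgé (2014) give oracle bounds for composite functions, which involve the modulus of continuity of the outer function. Bos and Schmidt-Hieber (2023) treat copula models with bounded Hölder components by neural networks, and their bound on the squared risk retains a term $n^{-2\tau/d}$. Theorem 8 needs no vine structure or modulus of continuity and has no such term.

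Several tools are borrowed. Truncated stick-breaking sieves come from Shen, Tokdar, and Ghosal (2013), and moment matching from Ghosal and van der Vaart (2001). The normal approximation of beta kernels and the higher order correction of mixing densities follow Rousseau (2010) and Kruijer, Rousseau, and van der Vaart (2010). Negative moments of the likelihood ratio are used as in Shen and Wasserman (2001). The new steps are tests whose complexity does not depend on the Bernstein order, and a cell-by-cell change of variables that separates the copula from the marginals.

Section 2 sets out the model. Sections 3 and 4 treat weak and strong consistency, and Section 5 treats rates. Section 6 concludes. Quoted results and three approximation lemmas are in the Technical Appendix.

## 2. The Factorized Mixture Model

### 2.1. Setup

Let $X_1,\dots,X_n$ be independent with law $F_0$ and density $f_0$ on $\mathbb R^d$. Write $f_0(x)=c_0(F_{01}(x_1),\dots,F_{0d}(x_d))\prod_sf_{0s}(x_s)$, and let $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Denote by $\varphi$ and $\Phi$ the standard normal density and distribution function, and by $\varphi_\theta$ the $N(\nu,\sigma^2)$ density, with $\theta=(\nu,\sigma)$.

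The letters $C,c$ denote positive constants and $L$ denotes a fixed power of $\log n$. All three may change from line to line. In proofs $n$ is large.

### 2.2. Bernstein-Gaussian Kernel

Let $\beta_{j,k}$ be the Beta$(j,k-j+1)$ density. For $\mathbf k\in\mathbb N^d$ and a probability measure $P_c$ on $(0,1]^d$, the Bernstein density is $b(u)=\int\prod_s\beta_{\lceil k_sy_s\rceil,k_s}(u_s)\,dP_c(y)$.

If $g$ has distribution function $G$, then $g_{j:k}=\beta_{j,k}(G)g$ is the density of the $j$th order statistic of $k$ draws from $g$. The $L^1$ distance and $d_H^2$ are subadditive over products and decrease under measurable maps. Hence

$$\|g_{j:k}-\tilde g_{j:k}\|_1\le k\|g-\tilde g\|_1,\qquad d_H^2(g_{j:k},\tilde g_{j:k})\le k\,d_H^2(g,\tilde g).\tag{2.1}$$

BP describe their model as univariate mixtures joined by $b$. We call this the *Sklar form*:

$$f(x)=b\big(G_1(x_1),\dots,G_d(x_d)\big)\prod_sg_s(x_s),\qquad g_s=\int\varphi_\theta\,dP_s(\theta).\tag{2.2}$$

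Their equation (2.4) places the integral outside the copula. With one mixing measure per coordinate, this gives the *kernel form*:

$$f(x)=\int b\Big(\Phi\big(\tfrac{x_1-\nu_1}{\sigma_1}\big),\dots,\Phi\big(\tfrac{x_d-\nu_d}{\sigma_d}\big)\Big)\prod_s\varphi_{\theta_s}(x_s)\,dP_s(\theta_s).\tag{2.3}$$

As in BP, the margins of $b$ are not constrained to be uniform. All our results concern $f$ and not its individual factors.

### 2.3. Priors

Let $\mathbf k\sim\mu$ and, independently, $P_c\sim DP(\alpha_c,\text{Uniform})$ with $\alpha_c$ fixed. Independently of these, let $P_1,\dots,P_d$ be conditionally independent $DP(\alpha_m,P_{m0})$ given $\alpha_m$. Under $P_{m0}$ the location $\nu$ is normal and independent of $\sigma$. We consider three specifications of the induced prior $\Pi$.

M1. Sklar form, $\sigma^2$ inverse gamma, and $\alpha_m$ fixed or gamma distributed.

M2. Kernel form, $\sigma^2$ inverse gamma, and $\alpha_m$ fixed or random with bounded support.

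M3. Sklar form, $\sigma$ log-normal, and $\alpha_m$ fixed or gamma distributed conditionally on exceeding a positive constant.

M1 uses BP's marginal prior unchanged. By Sethuraman (1994), each $P_s$ equals $\sum_h\pi_h\delta_{\theta_h}$, where the $\theta_h$ are independent draws from $P_{m0}$ and

$$R_h\equiv\sum_{i>h}\pi_i=\exp\{-(E_1+\dots+E_h)/\alpha_m\}$$

with independent standard exponentials $E_i$. In particular,

$$\Pi(R_H>\eta\mid\alpha_m)\le\{\alpha_m\log(1/\eta)\}^H/H!.\tag{2.4}$$

The same holds, with $\alpha_c$, for the weights $w_l$ of $P_c$.

## 3. Weak Consistency

Write $f_0\in KL(\Pi)$ if $\Pi\{f:\int f_0\log(f_0/f)<\varepsilon\}>0$ for every $\varepsilon>0$. This K-L property implies weak consistency (Schwartz, 1965). Assume the following conditions.

B1. $\int f_0\log^+f_0<\infty$ and $\int|x|^2f_0<\infty$.

B2. $\mu$ charges vectors with arbitrarily large $\min_sk_s$.

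**Theorem 1.** *Under B1 and B2, $f_0\in KL(\Pi)$ for each of M1–M3.*

**Proof of Theorem 1:**

The density $q$ of $(\Phi(X_{11}),\dots,\Phi(X_{1d}))$ has $\int q\log^+q<\infty$ by B1. Hence the K-L divergence from $q$ to the normalized version of $\min(q,t)+1/t$ tends to zero as $t\to\infty$. Approximate this function almost everywhere by continuous functions with the same bounds, and those, after normalization, uniformly by Bernstein densities. We obtain a Bernstein density $b_0$ with positive weights, of an order charged by $\mu$, with $\int q\log(q/b_0)<\varepsilon$. Thus $f_1=b_0(\Phi(x_1),\dots,\Phi(x_d))\prod_s\varphi(x_s)$ satisfies $\int f_0\log(f_0/f_1)<\varepsilon$.

For small $\delta>0$ there is positive prior probability that $b\ge(1-\delta)b_0$ and that each $P_s$ gives mass at least $1-\delta$ to $\{|\nu|\le\delta,\ |\sigma-1|\le\delta\}$. On that set $\varphi_\theta(x)\ge\varphi(x)e^{-C\delta(1+x^2)}$. Its distribution function, and also $G_s$, is uniformly within $C\delta$ of $\Phi$. Since $\log b_0$ is Lipschitz, both forms satisfy $f\ge f_1e^{-C\delta(1+|x|^2)}$. By B1, $\int f_0\log(f_0/f)<2\varepsilon$ for small $\delta$. □

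## 4. Strong Consistency

Without a tail condition on $\mu$, the model contains arbitrarily narrow spikes. We therefore describe each density only outside a set of small $F_0$-probability, which may depend on the density.

### 4.1. General conditions for the existence of tests

Call a pair $(S,\tilde f)$ a *$\zeta$-description* of $f$ if $F_0(S)\le\zeta$ and $\int_{S^c}|f-\tilde f|\le\zeta$.

**Lemma 2.** *Suppose a list of $\mathcal N$ pairs contains a $\zeta$-description of every $f\in\mathcal F_n$, and let $\varepsilon^2\ge16\sqrt\zeta$. Then there is a test of $f_0$ against $\{f\in\mathcal F_n:d_H(f,f_0)\ge\varepsilon\}$ with type I error at most $\mathcal Ne^{-n\varepsilon^2/4}$ and type II error at most $e^{-n\varepsilon^2/4}$.*

**Proof of Lemma 2:**

The densities with a given description form a convex set. By the Cauchy-Schwarz inequality on $S$ and on $S^c$, the affinity $\int\sqrt{ff_0}$ varies over this set by at most $\sqrt\zeta+\sqrt{2\zeta}\le\varepsilon^2/4$. If one member has $d_H(f,f_0)\ge\varepsilon$, all members therefore have affinity at most $1-\varepsilon^2/4$. Apply result F1 of the Technical Appendix to each such set and take the maximum of the tests. □

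Fix $M\ge1$ and a small $\eta>0$. Put $\mathcal C=[-M,M]^d$ and cut $[-M,M]$ into $m$ cells of width $\delta=2M/m$. A *template* is a pair $(S_0,\tilde g)$, where $S_0$ is a union of cells and $\tilde g>0$ is integrable on $[-M,M]$. A positive density $g$ *matches* it if, after multiplying $\tilde g$ by a constant,

$$\Big|\int_D(g-\tilde g)\Big|\le\eta\int_D\tilde g\ \text{ for all cells }D,\qquad\int_D|g-\tilde g|\le\eta\int_D\tilde g\ \text{ for cells }D\not\subset S_0.\tag{4.1}$$

**Lemma 3.** *For each template there is a list of at most $(m/\eta)^C$ pairs $(S_1,\tilde p)$ with the following properties. The set $S_1$ is $S_0$ with at most two further cells, $\tilde p\ge0$, and $\int\tilde p\le1$. For every matching $g$ and all $j\le k$, some pair satisfies $\int_{[-M,M]\setminus S_1}|g_{j:k}-\tilde p|\le C\sqrt\eta$.*

**Proof of Lemma 3:**

Take the normal law, the gamma laws of integer shape at most $C\eta^{-2}$ with their reflections, and the $\beta_{j,k}$ with $k\le C\eta^{-3}$. Standardize them to mean zero and variance one. By F3, every $\beta_{j,k}$ is within $\eta$ in $L^1$ of an increasing affine image of one of these $\eta^{-C}$ log-concave densities, say $\lambda$. So $g_{j:k}$ is within $\eta$ of $\lambda(\psi)\psi'$, where $\psi$ is an increasing affine function of $G$.

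Put $K=\eta^{-1/2}$. The cells on which $|\psi|\le K$ form an interval $I$, possibly empty. Add to $S_0$ the at most two cells in which $\psi$ crosses $\pm K$. By Chebyshev's inequality, $\lambda(\psi)\psi'$ has mass at most $\eta$ on the other cells outside $I$.

On $I$, let $\tilde\psi$ have derivative proportional to $\tilde g$, with endpoint values equal to those of $\psi$ rounded to multiples of $\eta$. Since $\psi'$ is proportional to $g$ and $\int_I\psi'\le2K$, (4.1) gives

$$\sum_{D\subset I}\Big|\int_D(\psi'-\tilde\psi')\Big|+\int_{I\setminus S_0}|\psi'-\tilde\psi'|\le CK\eta.$$

Hence $|\psi-\tilde\psi|\le CK\eta$ on $I\setminus S_0$. Set $\tilde p=\lambda(\tilde\psi)\tilde\psi'1_I$. By F4,

$$\int_{I\setminus S_0}|\lambda(\psi)\psi'-\tilde p|\le CK\eta+\int\sup_{|t'-t|\le CK\eta}|\lambda(t')-\lambda(t)|\,dt\le C\sqrt\eta.$$

The pair is determined by $\lambda$, $I$, two cells and two rounded values, which gives the count. □

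**Lemma 4.** *Let $N,H,M\le n$ and $m,1/\eta\le n^{C_0}$. Consider densities with $\sum_{l>N}w_l\le\eta$ of one of the following two kinds.*

*(a) The Sklar form, where each $g_s$ matches one of $\mathcal T$ given templates having at most $4n$ cells in $S_0$.*

*(b) The kernel form, where each $P_s$ has $R_H\le\eta$, and $|\nu_h|\le n$ and $1/n\le\sigma_h\le e^n$ for $h\le H$.*

*There is a list of pairs $(S,\tilde f)$, of size at most $\mathcal T^dn^{CN}$ in (a) and $n^{C(N+H)}$ in (b), such that each such $f$ has $\int_{S^c}|f-\tilde f|\le C\sqrt\eta$ for some pair. Each $S$ is the union of $\mathcal C^c$ and a set of volume at most $Cn^2M^d/m$. Here $C$ depends only on $d$ and $C_0$.*

**Proof of Lemma 4:**

(a) The density is a mixture, with weights $w_l$, of products of order statistic densities. Keep the first $N$ terms and round their weights down to multiples of $\eta/N$. Apply Lemma 3 to each factor. Let $S$ consist of $\mathcal C^c$ and the points of $\mathcal C$ with a coordinate in an exceptional cell. The $L^1$ errors of the factors add, since each factor has integral at most one.

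(b) Truncate and round the weights of $P_c$ and of each $P_s$ in the same way. In each coordinate it remains to describe the laws of $\nu_h+\sigma_hZ_l$ for $l\le N$ and $h\le H$, where $Z_l$ is a standard normal order statistic. Write $Z_l=z+\varsigma Y$ with $Y$ standardized. The law of $Y$ is log-concave, and $\varsigma\le1$ by the Gaussian Poincaré inequality. If $|z|>n^3/\eta$, all the laws with this $l$ give mass $O(\eta)$ to $[-M,M]$, and we describe them by zero.

Otherwise, $Y$ is an order statistic from a density proportional to $\exp(-z\varsigma y-\varsigma^2y^2/2)$. Round these two coefficients to multiples of $\eta^4$ and apply Lemma 3 on $[-1/\eta,1/\eta]$, with cells of width about $\eta$. The tails and the two exceptional cells carry mass $O(\eta)$, by Chebyshev's inequality and F4. So the laws of $Y$ have a $C\sqrt\eta$-net in $L^1$ of size $n^C$. Choose the net within the family and replace $Y$ by a member of it.

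Next raise $|z|$ and $\varsigma$ to at least $e^{-2n}$. Round $\nu_h$, $\log\sigma_h$, $\log|z|$ and $\log\varsigma$ to multiples of $1/Q$, where $Q$ is a large power of $n$. There are $n^{C(N+H)}$ outcomes in all. The mean $x=\nu_h+\sigma_hz$ and standard deviation $t=\sigma_h\varsigma$ become $\tilde x$ and $\tilde t$, with

$$|\tilde x-x|\le C(n+|x|)/Q+Ce^{-n},\qquad|\tilde t-t|\le Ct/Q+Ce^{-n}.$$

Declare all the intervals $[\tilde x-\delta,\tilde x+\delta]$ exceptional. There are at most $n^2$ per coordinate.

If $t>n/\eta$ or $|x|>4n/\eta^2$, both the true and the rounded law give mass $O(\eta)$ to $[-M,M]$, by F4 or Chebyshev's inequality. In all other cases both rounding errors are at most $\eta^2\delta$. If then $t\le\eta\delta$, both laws have mass $O(\eta)$ outside the exceptional interval. If $t>\eta\delta$, they are within $C\sqrt\eta$ in $L^1$ by F4. □

### 4.2. Hellinger consistency for an arbitrary order prior

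**Theorem 5.** *Let $\Pi$ be M1 or M2, with any $\mu$. If $f_0\in KL(\Pi)$, then for every $\varepsilon>0$,*

$$\Pi\big(d_H(f,f_0)>\varepsilon\mid X_1,\dots,X_n\big)\to0\quad\text{almost surely.}$$

*In particular, this holds under B1 and B2.*

**Proof of Theorem 5:**

Choose $\eta$ so that $\zeta=C\sqrt\eta$ satisfies $16\sqrt\zeta\le\varepsilon^2$, and choose $M$ with $F_0(\mathcal C^c)\le\eta$. Let $m=n^3$ and $N=\lfloor c_1n/\log n\rfloor$. By absolute continuity, the sets $S$ of Lemma 4 have $F_0(S)\le\eta+o(1)$ uniformly. By (2.4), $\sum_{l>N}w_l\le\eta$ except with prior probability $e^{-c_1n/2}$.

Under M2 take $H=N$. By (2.4) and the tails of $P_{m0}$, the conditions of Lemma 4(b) fail with probability at most $e^{-cn}$.

Under M1 the concentration may be nearly of order $n$, so we use convexity in place of counting atoms. Put $H'=n^5$. Except with probability $e^{-cn}$, we have $\alpha_m\le n$ and, for each $P_s$,

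$$E_1\ge e^{-n},\qquad R_{H'}\le e^{-n^4/2},\qquad|\nu_h|\le\sqrt n,\quad n^{-1/2}\le\sigma_h\le e^n\quad(h\le H').$$

Let $\omega=\log\sum_{h\le H'}\pi_h\varphi_{\theta_h}$. On $[-M,M]$ we have $-n^2\le\omega\le\log n$, where the lower bound comes from the first atom, and $|\omega'|\le2n^{3/2}$. Also $\omega''\ge-n$, because a sum of log-convex functions is log-convex. Therefore $\int_{-M}^M|\omega''|=O(n^{3/2})$.

Cut $[-M,M]$ into $O(n^{4/5})$ intervals, each of length at most $n^{-4/5}$ and carrying at most $n^{7/10}$ of this integral. On each, $\omega$ is within $n^{-1/10}$ of a tangent line. Round the endpoints and the coefficients of the lines to multiples of $n^{-3}$ and exponentiate. This gives $\mathcal T=e^{o(n)}$ templates with $S_0$ empty. Since $R_{H'}$ is negligible compared with the mass of any cell, $g_s$ matches one of them.

In both cases Lemma 4 gives $\log\mathcal N\le Cc_1n+o(n)$, with $C$ independent of $c_1$. This is below $n\varepsilon^2/8$ for small $c_1$. Lemma 2 and F2 complete the proof. □

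## 5. Rates of Contraction

We say that the posterior *contracts at rate* $\varepsilon_n$ if, for some $t$ and $C$ and all $n\ge3$,

$$E_0\,\Pi\big(d_H(f,f_0)>(\log n)^t\varepsilon_n\mid X_1,\dots,X_n\big)\le Cn^{-2}.\tag{5.1}$$

This implies almost sure convergence. Assume the following for some $a>0$ and $A\ge1$.

D1. $\int f_0^{1+a}\le A$ and $\int e^{|x|^a}f_0\le A$.

D2. $\mu(k,\dots,k)\ge k^{-A}/A$ for all $k$.

Condition D2 holds, for example, for independent $k_s$ with probabilities proportional to $k^{-2}$. BP's tail condition excludes all priors satisfying D2. From now on $M=2+(10\log n)^{1/a}$. The Markov and Hölder inequalities give

$$F_0(|x|>M-2)\le An^{-10},\qquad F_0(f_0>n^{10/a})\le An^{-10},\qquad F_0(S)\le A\,\mathrm{vol}(S)^{a/(1+a)}.\tag{5.2}$$

### 5.1. General conditions for contraction

**Lemma 6.** *Assume D1 and one of M1–M3. There is an $L$ such that, for $\log n\le T\le n/L$, some set $\mathcal F_n$ has $\Pi(\mathcal F_n^c)\le Ce^{-T}$ and has $Cn^{-4}$-descriptions of all its members in a list of size $e^{LT}$.*

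**Proof of Lemma 6:**

Take $\eta=n^{-8}$. Let $m$ be a power of $n$ large enough that, by (5.2), the sets in Lemma 4 have $F_0(S)\le n^{-4}$. Let $H_1=\lceil CT\rceil$ and $N=H=H_1+\lceil L_1T\rceil$, where $L_1$ is a large power of $\log n$.

Except with probability $Ce^{-T}$, we have $\sum_{l>N}w_l\le\eta$, and $|\nu_h|\le n$ and $\sigma_h\le e^n$ for $h\le H$. Under M1 and M2 we may add $\sigma_h\ge1/n$, and under M2 also $R_H\le\eta$. Lemma 4(b) now settles M2.

Under M1 and M3 the following also hold, except with probability $Ce^{-T}$:

- $\alpha_m\le CT$, $E_1\ge e^{-n}$, and $E_1+\dots+E_{H_1}\le2H_1$;
- some $h\le H_1$ has $E_h\ge1$, $|\nu_h|\le1$ and $1\le\sigma_h\le2$;
- $E_{H_1+1}+\dots+E_H\ge L_1T/2$.

The atom in the second item has weight at least $R_{H_1}/(1+\alpha_m)$, so $g_s\ge R_{H_1}e^{-L}$ on $[-M,M]$, with $L$ not depending on $L_1$. The third item gives $R_H\le R_{H_1}e^{-cL_1}$. For $L_1$ large, $R_H$ is thus at most $\eta/10$ times the $g_s$-mass of any cell. Moreover $g_s\ge e^{-n^5}$ on $[-M,M]$. Under M1 this follows from the first atom, and under M3 from $R_{H_1}\ge e^{-Cn}$.

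Discard the atoms with $h>H$ or $\pi_h<e^{-n^6}$. Call a remaining atom narrow if $\sigma_h<\delta n^{-3}$. Let $S_0$ be the at most $4H$ cells within distance $\delta$ of the center of a narrow atom. On $[-M,M]\setminus S_0$, the narrow and discarded atoms together have at most $\eta/5$ times the mass of any cell.

For the other atoms, round $\log\pi_h$, $\nu_h$ and $\log\sigma_h$ to multiples of $n^{-C}$. For large $C$ this changes their sum on $[-M,M]$ by a factor within $1\pm\eta/10$. Let $\tilde g$ be the rounded sum off $S_0$. On each cell of $S_0$ let $\tilde g$ be constant, with log-mass equal to that of $g_s$ rounded to a multiple of $\eta/10$. These log-masses lie in $[-2n^5,0]$. So $g_s$ matches one of $n^{CH}$ templates, and Lemma 4(a) applies. □

The Bernstein factor can imitate a normal location mixture in transformed coordinates. A *warped mixture* of size $N$ is a function on $\mathcal C$ of the form

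$$f^*(x)=\sum_{l\le N}w_l^*\prod_s\varphi\big(\psi_s(x_s)-z_{ls}\big)\psi_s'(x_s).$$

Here $w^*$ is a probability vector, $\psi_s:[-M,M]\to[0,\Lambda_s]$ is nondecreasing and absolutely continuous, $z_{ls}\in[0,\Lambda_s]$, $\Lambda_s\ge1$ and $\prod_s\Lambda_s\le N$. Consider the following conditions, in which all objects may depend on $n$.

E1. A warped mixture of size $N$ satisfies $\int_{\mathcal C}\sqrt{f^*f_0}\ge1-\varepsilon^2$.

E2. Each $\psi_s'$ is within $n^{-30}$ in $L^1[-M,M]$ of a positive combination $\xi_s$ of at most $H$ normal densities. This combination has mass at most $n^2$, centers in $[-2M,2M]$ and scales in $[\sigma_0,n]$, where $n^{-C}\le\sigma_0\le1$.

E2'. $\psi_s(x)=\Lambda_s(x+M)/(2M)$ for each $s$.

**Theorem 7.** *Assume D1, D2 and E1. Under E2 the posterior contracts at rate $\varepsilon+\sqrt{(N+H\sigma_0^{-\kappa})/n}$, with $\kappa=2$ for M1 and $\kappa=0$ for M3. Under E2' it contracts at rate $\varepsilon+\sqrt{N/n}$ for each of M1–M3.*

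**Proof of Theorem 7:**

Put $T_0=n\varepsilon^2+N+H\sigma_0^{-\kappa}$, omitting the last term under E2'. We may assume $\varepsilon^2\ge1/n$. We may also assume $T_0\le n/L$, since otherwise the radius in (5.1) can be made to exceed $\sqrt2$.

*Approximation.* Let $k_s=k=n^{20}$ and $j(z)=\lceil(k+1)(\frac12+\frac z{2\sqrt k})\rceil$. For $0\le z\le n$, F3 shows that $\beta_{j(z),k}$ is within $Cn^{-10}$ in $L^1$ of $N(\frac12+\frac z{2\sqrt k},\frac1{4k})$. So any density $g^\circ$ with $G^\circ=\frac12+\psi_s/(2\sqrt k)$ on $[-M,M]$ satisfies

$$\int_{-M}^M\big|g^\circ_{j(z):k}-\varphi(\psi_s-z)\psi_s'\big|\le Cn^{-10}.\tag{5.3}$$

Under E2 put $M'=M+\log n$. Let $g^\circ$ equal $\xi_s/(2\sqrt k)+a_-\varphi(\cdot+M')$ to the left of $-M$, and $\xi_s/(2\sqrt k)+a_+\varphi(\cdot-M')$ to the right of $M$. The required masses determine $a_\pm=\frac12+o(1)$. Then $g^\circ$ is within $n^{-30}$ of a normal mixture $g_s^*$ with at most $H+2$ components. The two added components give $g_s^*\ge e^{-L}$ on $[-M,M]$.

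Under E2' let $g_s^*$ be the single normal density centered at $-M$ with maximum $\psi_s'/(2\sqrt k)$. Then $2\sqrt k(G_s^*-\frac12)$ vanishes at $-M$ and has derivative $\psi_s'(1+O(n^{-18}))$ on $[-M,M]$. So (5.3) holds with $g^\circ=g_s^*$, and again $g_s^*\ge e^{-L}$ on $[-M,M]$.

*Prior mass.* Add to the points $z_l$ the at most $2^dN$ integer points of $\prod_s[0,\Lambda_s]$. Raise all weights, here and in $g_s^*$, to at least $n^{-40}$ and renormalize. For a large constant $C_1$, let $B$ be the event that:

- the order is $(k,\dots,k)$, and $\alpha_m$ lies in a fixed compact subset of $(0,\infty)$ of positive probability;
- the first atoms of $P_c$ fall in the cells with indices $j(z_{ls})$;
- the first atoms of each $P_s$ are within $n^{-C_1}$ of those of $g_s^*$;
- the corresponding stick-breaking fractions are within $n^{-C_1}$ of the values producing the target weights.

Each requirement on a scale has probability at least $\exp(-L\sigma_0^{-\kappa})$ under E2 and $e^{-L}$ under E2'. Every other single requirement has probability at least $e^{-L}$. Hence $\Pi(B)\ge e^{-LT_0}$.

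By (2.1) and (5.3), every $f\in B$ has $\int_{\mathcal C}|f-f^*|\le Cn^{-10}$. This includes the kernel form under E2', where the first atom of each $P_s$ carries all but $n^{-C_1}$ of the mass. Thus $d_H^2(f,f_0)\le C\varepsilon^2$.

For $x\in\mathcal C$ take $z_s=\lfloor\psi_s(x_s)\rfloor$. The $s$th argument of $b$, evaluated at the first atom in the kernel form, is within $Ck^{-1/2}$ of $j(z_s)/(k+1)$. There $\beta_{j(z_s),k}\ge c\sqrt k$ by Stirling's formula. So $f\ge e^{-L}$ on $\mathcal C$.

*The denominator.* Let $\mathcal C'=\mathcal C\cap\{0<f_0\le n^{10/a}\}$. For $f\in B$, the ratio $y=f/f_0$ is at least $e^{-1/\vartheta}$ on $\mathcal C'$, with $\vartheta=1/L\le1/2$. For such $y$,

$$y^{-\vartheta}\le1+2\vartheta(1-\sqrt y)+8(1-\sqrt y)^2.$$

This follows from Taylor's formula in $\sqrt y$ if $y\ge1/4$, and from $y^{-\vartheta}\le e$ otherwise. With (5.2) it gives $\int_{\mathcal C'}f_0y^{-\vartheta}\le1+C\varepsilon^2$. By Jensen's inequality,

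$$E_0\Big[1\{\text{all }X_i\in\mathcal C'\}\Big(\frac1{\Pi(B)}\int_B\prod_i\frac f{f_0}(X_i)\,d\Pi\Big)^{-\vartheta}\Big]\le e^{Cn\varepsilon^2}.$$

By Markov's inequality and (5.2), $\int\prod_i(f/f_0)(X_i)\,d\Pi\ge e^{-L_2T_0}$ except with probability $Cn^{-2}$, for some power $L_2$ of $\log n$.

*Conclusion.* Apply Lemma 6 with $T=L_2T_0+2\log n$, and Lemma 2 with squared radius $4(L+1)T/n$. The expected posterior mass outside that radius is at most

$$Cn^{-2}+e^{-T}+e^{L_2T_0}\big(Ce^{-T}+e^{-T}\big)\le Cn^{-2}.\qquad\square$$

### 5.2. The oracle rate

Let $r=\lceil\log n\rceil$. A *piecewise Bernstein density of size $N$* is formed as follows. On each axis $s$ choose $m_s$ disjoint bounded intervals, with $\prod_sm_s\le N$. Then take any mixture of products of densities $\beta_{j,r}$ rescaled to these intervals. Lower orders are included, by degree elevation. For a density $p$ in any dimension define

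$$\rho_n(p)=\inf\Big\{d_H(p,p')+\sqrt{N/n}:\ N\ge1,\ p'\text{ piecewise Bernstein of size }N\Big\}.$$

For a copula density the intervals are taken inside $[0,1]$.

**Theorem 8.** *Assume M3, D1 and D2. Then the posterior contracts at rate*

$$\rho_n(c_0)+\sum_{s=1}^d\rho_n(f_{0s}).$$

*The constants $t$ and $C$ in (5.1) depend only on $d$, $a$, $A$ and the prior.*

**Proof of Theorem 8:**

Denote the rate by $\rho$. Then $\rho\ge n^{-1/2}$, and we may assume $\rho\le1/L$. Choose piecewise Bernstein densities $c^*$ and $p_s$, of size at most $N\le4n\rho^2$, within Hellinger distance $2\rho$ of $c_0$ and $f_{0s}$. We verify E1 and E2.

*Step 1: trimming.* We use $|\sqrt{P(S)}-\sqrt{Q(S)}|\le d_H(P,Q)$, and the fact that removing mass $O(\rho^2)$ and renormalizing moves a density by $O(\rho)$.

Remove from $p_s$ its pieces of length below $n^{-C}$ and its part outside $[-M,M]$. For large $C$, the removed set has $F_{0s}$-probability at most $1/n$ by (5.2), so its $p_s$-mass is $O(\rho^2)$. Now $p_s$ is piecewise polynomial, supported in $[-M,M]$, and bounded by a power of $n$.

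For an interval $J$ of $c^*$ on axis $s$, let $I_J=F_{0s}^{-1}(J)$. Remove the $J$ for which $I_J$ has $p_s$-mass below $n^{-3}$. Their total length is $O(\rho^2)$. Since $c_0$ has uniform margins, the terms of $c^*$ involving them have total weight $O(\rho^2)$. After renormalization all Hellinger errors are still $O(\rho)$.

*Step 2: separating the copula from the marginals.* Let $v_J$ and $\tilde v_J$ be the distribution functions of $f_{0s}$ and $p_s$ conditioned on $I_J$. The density

$$f^{(0)}=c^*(F_{01},\dots,F_{0d})\prod_sf_{0s}=\sum_lw_l'\prod_s\beta_{j_{ls},r}(v_{J_{ls}})v_{J_{ls}}'$$

satisfies $d_H(f^{(0)},f_0)=d_H(c^*,c_0)\le C\rho$. Define $f^{(1)}$ by replacing every $v_J$ by $\tilde v_J$. Let $W_J$ be the $c^*$-mass of $\{u_s\in J\}$. Joint convexity of $d_H^2$, its subadditivity over products, and (2.1) give

$$d_H^2(f^{(0)},f^{(1)})\le r\sum_s\sum_JW_J\,d_H^2(v_J',\tilde v_J').$$

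We have $W_J\le2|J|+2(\sqrt{W_J}-\sqrt{|J|})^2$. The last terms sum to $O(\rho^2)$, again because $c_0$ has uniform margins. Normalizing two vectors in $L^2(I_J)$ at most doubles their relative distance, so

$$|J|\,d_H^2(v_J',\tilde v_J')\le4\int_{I_J}\big(\sqrt{f_{0s}}-\sqrt{p_s}\big)^2.$$

Summing over $J$ and using $d_H^2\le2$ yields

$$d_H^2(f^{(1)},f_0)\le Cr\rho^2.\tag{5.4}$$

*Step 3: stretching each interval.* The logit of a $\beta_{j,r}$ variable has density $\lambda(y)\propto e^{jy}(1+e^y)^{-r-1}$. On the real line $\lambda(y)\le re^{-|y|}$. For $|\operatorname{Im}y|\le1$,

$$\Big|\frac{\lambda'}\lambda\Big|=\Big|\frac j{1+e^y}-\frac{r+1-j}{1+e^{-y}}\Big|\le r+1.$$

Put $K=10\log n$. By Lemma 11, $\lambda$ is within $n^{-5}$ in $L^1$ of a mixture of $L$ normal densities with centers in $[-K,K]$. Their scale $h=1/((r+1)\log n)$ is the same for all $j$.

Let $[\,\cdot\,]$ denote truncation to $[-2K,2K]$. Summing over the $m_s$ remaining intervals on axis $s$, define

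$$\psi_s(x)=\frac1h\sum_J\big(2K+[\operatorname{logit}\tilde v_J(x)]\big).$$

This function increases from $0$ at $-M$ to $\Lambda_s=4Km_s/h$ at $M$. The $I_J$ are disjoint, so $h\psi_s$ equals $\operatorname{logit}\tilde v_J$ plus a constant wherever $|\operatorname{logit}\tilde v_J|<2K$.

The map $p\mapsto p(\psi_s)\psi_s'$ does not increase $L^1$ distances. Hence $\beta_{j,r}(\tilde v_J)\tilde v_J'$ is within $Cn^{-5}$ of a mixture of $L$ functions $\varphi(\psi_s-z)\psi_s'$ with $z\in[0,\Lambda_s]$. The density $f^{(1)}$ is supported in $\mathcal C$ and has at most $Nr^d$ terms. It is therefore within $Cn^{-5}$ of a warped mixture of size $NL$. By (5.4), E1 holds with $\varepsilon^2=Cr\rho^2$.

*Step 4: representing the stretch.* The derivative $\psi_s'$ is either zero or $\tilde v_J'/\{h\tilde v_J(1-\tilde v_J)\}$. It is bounded by a power of $n$, by Step 1 and the truncation. On each of $CN$ intervals it is a ratio of polynomials of degree at most $2r$. Lemma 12 gives E2 with $H=NL$ and $\sigma_0=n^{-C}$. Theorem 7 with $\kappa=0$ completes the proof. □

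For $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_e)$ with positive entries, let $\mathcal H(\boldsymbol\gamma)$ be the class of functions $\omega$ on $\mathbb R^e$ with the following property. For some $A'$, all $R\ge1$ and all $s$, the Hölder norm of order $\gamma_s$ of $\omega$ along every line parallel to axis $s$ in $[-R,R]^e$ is at most $A'R^{A'}$. Order one means Lipschitz. Put

$$\varepsilon_n(\boldsymbol\gamma)=n^{-1/(2+\sum_s1/\gamma_s)}.$$

Call $c_0$ *$\boldsymbol\gamma$-smooth* if $\log c_0$, as a function of $y_s=\operatorname{logit}u_s$, belongs to $\mathcal H(\boldsymbol\gamma)$. This includes all positive Hölder copula densities on the closed cube, and it allows boundary singularities.

**Corollary 9.** *Assume M3, D1 and D2. Let $c_0$ be $\boldsymbol\gamma$-smooth. Let each $\sqrt{f_{0s}}$ have finite Hölder norm of order $\tau$ on each of finitely many intervals partitioning $\mathbb R$.*

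*(a) The posterior contracts at rate $\varepsilon_n(\boldsymbol\gamma)+n^{-\tau/(2\tau+1)}$, uniformly when the constants defining the class are fixed.*

*(b) If $d\ge2$ and these constants are large enough, the minimax Hellinger risk over the class is at least a constant times this rate.*

*(c) If $c_0$ is a finite mixture of nonsingular Gaussian and Student copulas and of Clayton copulas with positive parameter, the rate is $n^{-\tau/(2\tau+1)}$ for every $d$.*

**Proof of Corollary 9:**

(a) Cut $[-M,M]$ at the given break points and into intervals of length at most $h=n^{-1/(2\tau+1)}$. On each, $\sqrt{f_{0s}}$ is within $Ch^\tau$ of a Taylor polynomial $P$. Cut further at the real parts of the roots of $P$. Then $P^2$ is a nonnegative multiple of a product of factors $(x-x_0)^2+y_0^2$ in which $x-x_0$ has constant sign. Such factors, and hence $P^2$, have nonnegative Bernstein coefficients. After normalization this gives $\rho_n(f_{0s})\le Ln^{-\tau/(2\tau+1)}$.

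For the copula put $\varepsilon=\varepsilon_n(\boldsymbol\gamma)$ and $h_s=\varepsilon^{1/\gamma_s}$. The region where some $|y_s|>3\log n$ has mass $O(n^{-3})$. Cut the rest into at most $Ln\varepsilon^2$ boxes with sides at most $h_s$ in $y_s$. Rescale a box, affinely in $u$, to the unit cube. The $i$th derivative of $y_s$ in the new coordinate is $O(h_s^i)$.

So $c_0$, divided by its value at a corner, is $1+o(1)$ and has Hölder seminorm of order $\gamma_s$ at most $L\varepsilon$ in coordinate $s$. Tensor product interpolation of fixed degree approximates it within $L\varepsilon$. The interpolant is uniformly $1+o(1)$ and has fixed degree, so its Bernstein coefficients are positive. Thus $\rho_n(c_0)\le L\varepsilon$, and Theorem 8 applies.

(b) Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $\int\chi=0$. For $m_s=\lceil\varepsilon^{-1/\gamma_s}\rceil$ consider the densities $1+c\varepsilon\sum_i\pm\prod_s\chi(m_su_s-i_s)$ on the unit cube. They have uniform margins because $d\ge2$, and they belong to the class for small $c$. Changing one sign gives a squared Hellinger distance of order $c^2/n$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $\varepsilon$. The same construction in the first marginal, with the independence copula, gives $n^{-\tau/(2\tau+1)}$.

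(c) It suffices to show that all derivatives of $\log c_0$ in $y$ grow at most polynomially, since we may then take $\gamma_s=d\tau$. This property passes to finite mixtures, and it holds for $\log u_s$.

The Clayton log-density with parameter $\theta$ is affine in the $\log u_s$ and $\log W$, where $W=\sum_su_s^{-\theta}-d+1\ge\max_su_s^{-\theta}$. All derivatives of $W$ are $O(W)$, which settles this case.

The Gaussian log-density is quadratic in $z_s=\Phi^{-1}(u_s)$. Here $z'=u(1-u)/\varphi(z)$ is bounded and $z''=z'(1-2u+zz')$, so induction applies.

For the Student copula with $\nu$ degrees of freedom, the quantile $z$ has $z'=O(1+|z|)$ and $z''=z'\{1-2u+(\nu+1)zz'/(\nu+z^2)\}$. By induction all its derivatives are $O(1+|z|)$. So $\log(1+z^\top\Sigma^{-1}z/\nu)$ and $\log(1+z_s^2/\nu)$, in which the log-density is affine, have bounded derivatives. □

### 5.3. The inverse gamma base measure

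The inverse gamma law makes each small scale costly, as Canale and De Blasi (2017) and Naulet and Rousseau (2016) observe. Under smoothness assumptions the sharp stretches of Step 3 can be avoided.

**Theorem 10.** *Assume D1 and D2.*

*(a) Under any of M1–M3, if $\log f_0\in\mathcal H(\boldsymbol\gamma)$, the posterior contracts at rate $\varepsilon_n(\boldsymbol\gamma)$.*

*(b) Under M1, if $c_0$ is $\boldsymbol\gamma$-smooth with all $\gamma_s\ge1$ and each $\log f_{0s}\in\mathcal H(\tau)$, the posterior contracts at rate $\varepsilon_n(\boldsymbol\gamma)+n^{-\tau/(2\tau+3)}$. For the copulas of Corollary 9(c), the first term can be omitted.*

**Proof of Theorem 10:**

Put $\varepsilon=\varepsilon_n(\boldsymbol\gamma)$ and $h_s=\varepsilon^{1/\gamma_s}$, so that $\prod_sh_s^{-1}=n\varepsilon^2$.

(a) Apply Lemma 13 to $f_0$ with $R=M-1$ and normalize. The result has relative error $L\varepsilon$ on $[-R,R]^d$ and, by (5.2), mass $O(n^{-10})$ outside. On $\mathcal C$ it is a warped mixture of size $Ln\varepsilon^2$ with $\psi_s=(x+M)/h_s$. So E2' holds, and E1 holds with $L\varepsilon$ in place of $\varepsilon$.

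(b) Let $y_s=\operatorname{logit}F_{0s}$. Then $f_0=q(y_1,\dots,y_d)\prod_sy_s'$, where $q$ has logistic margins and $\log q\in\mathcal H(\boldsymbol\gamma)$.

On $[-R-1,R+1]$, the function $\log f_{0s}$ varies by at most one over intervals of length $cR^{-C}$. So $f_{0s}/F_{0s}$ and $f_{0s}/(1-F_{0s})$ grow at most polynomially. Differentiating $(\log F_{0s})'=\exp(\log f_{0s}-\log F_{0s})$ repeatedly shows that $\log F_{0s}\in\mathcal H(\tau)$. The same holds for $\log(1-F_{0s})$, and hence for $\log y_s'$. Also $|y_s|\le L$ on $[-M-1,M+1]$.

Let $\varepsilon'=n^{-\tau/(2\tau+3)}$ and $\sigma_0=(\varepsilon')^{1/\tau}$. Lemma 13 gives a positive combination $\tilde y_s'$ of $H=L/\sigma_0$ normal densities of scale $\sigma_0$, with mass at most $L$, such that $|\tilde y_s'/y_s'-1|\le L\varepsilon'$ on $[-M,M]$. Its primitive with $\tilde y_s(-M)=y_s(-M)$ is within $L\varepsilon'$ of $y_s$ there.

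Apply Lemma 13 also to $q$, with $R$ a power of $\log n$ exceeding $10\log n+\max_s\sup_{[-M,M]}|y_s|+2$. Normalize the result to get $q^*$. Since $\log q$ is $L$-Lipschitz on $[-R,R]^d$, the function $f^*=q^*(\tilde y_1,\dots,\tilde y_d)\prod_s\tilde y_s'$ satisfies $|f^*/f_0-1|\le L(\varepsilon+\varepsilon')$ on $\mathcal C$.

By (5.2), the range of each $\tilde y_s$ contains $[-9\log n,9\log n]$, so $\int_{\mathcal C}f^*\ge1-Cn^{-9}$. Hence $\int_{\mathcal C}\sqrt{f^*f_0}\ge1-L(\varepsilon+\varepsilon')^2$. Thus E1 and E2 hold with $\psi_s=(\tilde y_s+R+1)/h_s$ and $N=Ln\varepsilon^2$. Finally $H\sigma_0^{-2}=Ln(\varepsilon')^2$, and Theorem 7 applies. □

## 6. Conclusions

Under M1 and M2, strong consistency of the Bernstein-Gaussian posterior requires no tail condition on the order. Under M3, D1 and D2, the marginals contribute only one-dimensional terms to the rate, whatever the copula. This gives a precise sense in which the factorization reduces the curse of dimensionality.

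The oracle bound is proved only for M3, and we do not show that the exponent in Theorem 10(b) is sharp. The kernel form with an untruncated gamma prior on $\alpha_m$ is not covered. The logarithmic factors and the very large orders used in the proofs have not been optimized, and we make no claim about computation.

## 7. Technical Appendix

We use the following published results.

F1 (Birgé, 1984; Le Cam, 1986). If every member $f$ of a convex set of densities has $\int\sqrt{ff_0}\le\varrho$, there is a test of $f_0$ against that set, based on $n$ observations, with both error probabilities at most $\varrho^n$.

F2 (the extended Schwartz theorem; Ghosal and van der Vaart, 2017, Chapter 6). Let $f_0\in KL(\Pi)$ and $\Pi(\mathcal F_n^c)\le Ce^{-cn}$. If $f_0$ can be tested against $U\cap\mathcal F_n$ with both errors at most $Ce^{-cn}$, the posterior mass of $U$ tends to zero almost surely.

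F3 (Reiss, 1989, Chapters 4 and 5). Let $u=j/(k+1)$. The $L^1$ distance from $\beta_{j,k}$ to $N(u,u(1-u)/(k+1))$ is at most $C\min(j,k-j+1)^{-1/2}$. Its distance to the gamma law with shape $j$ and rate $k$ is at most $Cj/k$. The constant is absolute.

F4 (Lovász and Vempala, 2007, Lemma 5.5). A log-concave density on $\mathbb R$ with mean zero and variance one is bounded by one. Being unimodal, it therefore has total variation at most two. A shift by $\epsilon$, or a rescaling by $1+\epsilon$, changes it by $O(|\epsilon|)$ in $L^1$.

We also use moment matching. By Carathéodory's theorem, a positive measure on an interval of length $\sigma$ can be replaced by one with at most $q+1$ atoms and the same moments of order below $q$. Both $\|\varphi^{(q)}\|_1$ and $\|\varphi^{(q)}\|_\infty$ are at most $\sqrt{q!}$. By Taylor's formula, the convolution with $N(0,\sigma^2)$ then changes, per unit mass, by at most $2/\sqrt{q!}$ in $L^1$ and $2/(\sigma\sqrt{q!})$ uniformly. On a box in $\mathbb R^e$ the same argument uses $q^e+1$ atoms.

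**Lemma 11.** *Let $I$ be a compact interval with $|I|\ge\ell$. Let $\lambda$ be positive on $I$, and analytic and zero-free with $|\lambda'/\lambda|\le1/\ell$ on the rectangle $I+i[-\ell,\ell]$. Let $I_0$ be the points of $I$ within $2\ell$ of an endpoint. Then some positive combination of at most $C(|I|/\ell)\log^3n$ normal densities, with centers in $I$ and scale $\sigma=\ell/\log n$, is within*

$$C\int_{I_0}\lambda+Cn^{-(\log n)/2}\int_I\lambda$$

*of $\lambda1_I$ in $L^1(\mathbb R)$.*

**Proof of Lemma 11:**

Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. For $y\in I$ put $\bar\lambda(y)=\int_{-\ell}^\ell\lambda(y+it)\varphi_\sigma(t)\,dt$, which is real by reflection. Since $|\log\{\lambda(y+it)/\lambda(y)\}|\le1$, we have $\bar\lambda>0$ and $|\lambda(y+it)|\le e\lambda(y)$.

The value $(\bar\lambda1_I*\varphi_\sigma)(x)$ is the integral of $\lambda(z)$ over the rectangle against a radial Gaussian centered at $x$. The part with $|z-x|>\ell$ has $L^1$ norm at most $e\cdot e^{-\ell^2/(2\sigma^2)}\int_I\lambda$. If the disc $|z-x|\le\ell$ lies in the rectangle, it contributes exactly $(1-e^{-\ell^2/(2\sigma^2)})\lambda(x)$, by the mean value property. For all other $x$, the disc meets the rectangle only where $\operatorname{Re}z\in I_0$. Those $x$ contribute an error of at most $(1+e)\int_{I_0}\lambda$.

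Finally, match moments on subintervals of length at most $\sigma$, with $q=\lceil\log^2n\rceil$. □

**Lemma 12.** *Let $\lambda$ be a ratio of real polynomials of degree at most $C_1\log n$, with $0\le\lambda\le n^{C_1}$ on an interval $I\subset[-M,M]$. For any fixed $C_2$, the function $\lambda1_I$ is within $n^{-C_2}$ in $L^1$ of a positive combination of $L$ normal densities with centers in $I$ and scales in $[n^{-C},n]$.*

**Proof of Lemma 12:**

Assume $\lambda\not\equiv0$. Cut $I$ at the real parts of the zeros and poles, and drop the pieces shorter than a sufficiently small power of $1/n$ for the error to be below $n^{-C_2-1}$. On a remaining piece $(x_0,x_1)$ put $y=(x-x_0)/(x_1-x)$ and $q=\lceil\log^2n\rceil$. Define

$$\chi_i=\frac{y^q}{y^q+2^{iq}}-\frac{y^q}{y^q+2^{(i+1)q}}=\frac{(2^{(i+1)q}-2^{iq})\,y^q}{(y^q+2^{iq})(y^q+2^{(i+1)q})},\qquad i\in\mathbb Z.$$

These functions are positive and sum to one. Also $\chi_i\le2^{-q}$ unless $2^{i-1}\le y\le2^{i+2}$. By telescoping, the terms $\lambda\chi_i$ with $|i|>C\log n$ have total integral below $n^{-C_2-1}$ when $C$ is large.

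For the other $i$ let $I_i=\{2^{i-2}\le y\le2^{i+3}\}$. Its length and its distance from $\{x_0,x_1\}$ are both of order $\Delta=(x_1-x_0)2^{-|i|}$. Take $\ell=c\Delta/q$.

On $I_i+\sqrt{-1}\,[-\ell,\ell]$ we have $|\lambda'/\lambda|\le Cq/\Delta$, because no zero or pole has real part in $(x_0,x_1)$. We also have $|y'/y|\le C/\Delta$. For small $c$ this gives $|\arg y^q|\le1$, and hence $|\chi_i'/\chi_i|\le3q|y'/y|$.

So Lemma 11 applies to $\lambda\chi_i$ on $I_i$ when $c$ is small, and it uses $L$ components. Outside $I_i$, and within $2\ell$ of its endpoints, $\lambda\chi_i\le n^{C_1}2^{-q}$. The resulting errors are smaller than every power of $1/n$. Summing over $i$ and over the pieces gives the result. □

**Lemma 13.** *Let $\log\lambda\in\mathcal H(\boldsymbol\gamma)$ on $\mathbb R^e$, $2\le R\le L$, $\varepsilon=n^{-c}$ and $h_s=\varepsilon^{1/\gamma_s}$. There is a positive combination $\lambda^*$ of at most $L/\prod_sh_s$ products of normal densities, with scales $h_s$ and centers in $[-R-1,R+1]^e$, such that $|\lambda^*/\lambda-1|\le L\varepsilon$ on $[-R,R]^e$. Its mass outside $[-R,R]^e$ is at most $n^{-10}$ plus twice the integral of $\lambda$ over $[-R-1,R+1]^e\setminus[-R+1,R-1]^e$.*

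**Proof of Lemma 13:**

Fix a finitely supported signed measure $\zeta$ such that $\zeta*\varphi$ has mass one and vanishing moments of orders $1,\dots,\lceil\max_s\gamma_s\rceil$. Let $\bar\lambda$ be the convolution of $\lambda$ with $\zeta$, scaled by $h_s$ in coordinate $s$, restricted to $[-R-1,R+1]^e$. There $\bar\lambda/\lambda=1+o(1)$ uniformly, so $0<\bar\lambda\le2\lambda$.

Convolve $\bar\lambda$ with the normal kernel of scales $h_s$, and fix $x\in[-R,R]^e$. We have $e^{-L}\le\lambda\le e^L$ on $[-R-2,R+2]^e$. So displacements exceeding $L_1h_s$ contribute a negligible relative error when $L_1$ is a large power of $\log n$.

Within the remaining window, $\lambda/\lambda(x)$ has Hölder norm of order $\gamma_s$ at most $L$ in coordinate $s$. Taylor expansion in one coordinate at a time, with the vanishing moments, gives relative error $L\sum_sh_s^{\gamma_s}\le L\varepsilon$.

Now match moments on boxes with sides at most $h_s$, taking $q$ a power of $\log n$ so large that the uniform error is below $\varepsilon e^{-L}$. Components from boxes meeting $[-R+1,R-1]^e$ put negligible mass outside $[-R,R]^e$. The bound $\bar\lambda\le2\lambda$ controls the mass of the others. □
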